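# Sharp Limits for Stereographic Multiple-Try Metropolis on Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stereographic multiple-try Metropolis (SMTM) outperforms its Euclidean counterpart on high-dimensional product targets. We ask how much more could be gained from another proposal or from more candidates. We consider smooth product targets other than the standard Gaussian, with unit marginal second moment and marginal Fisher information $I$, and measure efficiency by the angular part of the expected squared jumping distance. If $\log N=o(d)$, every sampler that chooses among $N$ isotropically proposed candidates has efficiency at most $(8+o(1))\log(N+1)/(I-1)$. The same holds for arbitrary proposals on average over rotations of the target. Locally-balanced SMTM attains this bound when $N\to\infty$ and $\log N=o(d^{2/3})$, and stereographic random-walk Metropolis attains a corresponding bound for reversible samplers with one candidate. We then show that, with square-root weights, no isotropic proposal and no number of candidates gives efficiency above order $d^{2/3}$. For SMTM with sufficiently many candidates, the optimal step size is of order $d^{-2/3}$, rather than the conjectured $d^{-1/3}$. Its optimal acceptance rate is $0.574$, and its limiting advantage over the Euclidean algorithm is at most the cube root of the advantage for fixed $N$.

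## 1. Introduction

A gradient-free Markov chain Monte Carlo (MCMC) algorithm can be accelerated by improving the geometry of its proposal or by examining several candidates at each step. Stereographic random-walk Metropolis (SRWM), due to Yang, Łatuszyński and Roberts (2024), takes the first route and runs a random walk on a sphere. Multiple-try Metropolis (MTM), due to Liu, Liang and Wong (2000), takes the second. Wang and Yang (2025) combine them in stereographic multiple-try Metropolis (SMTM).

Such algorithms are usually compared through their expected squared jumping distance (ESJD) on a product target as the dimension $d$ grows (Roberts, Gelman and Gilks, 1997; Roberts and Rosenthal, 1998). Let the marginal have unit second moment and Fisher information $I$, and let the radius parameter be $\sqrt{\lambda d}$. For a fixed number $N$ of candidates, Wang and Yang (2025, Theorem 3.6) show that the optimal limiting speed of SMTM exceeds that of MTM by the factor
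$$
\frac1{1-\alpha/I},\qquad \alpha=\frac{4\lambda}{(1+\lambda)^2}\le1. \tag{1}
$$
This leaves open whether a different proposal could do better. For locally-balanced weights and $N\to\infty$, they also conjecture that the step size should be of order $d^{-1/3}$, and pose this scaling as an open problem.

Several earlier results bear on these questions. For Euclidean proposals, Bédard, Douc and Moulines (2012) obtain scaling limits of MTM with fixed $N$. Gagnon, Maire and Zanella (2023) find the scaling of the locally-balanced ideal scheme ($N=\infty$) on a Gaussian target, and give a sufficient condition, exponential in $d$, for MTM to approach it. Caprio, Power and Wang (2025) bound the spectral gap of that scheme, and Glatt-Holtz et al. (2026) study infinite-proposal limits more generally. The closest negative result is due to Pozza and Zanella (2024). They show that $N$ candidates gain at most a factor $N$ in a reversible chain, and at most a polylogarithmic factor for Gaussian random-walk proposals on smooth strongly log-concave targets. Their bounds do not optimize over the geometry of the proposal.

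On the geometric side, Grazzi et al. (2026) introduce the larger family of sub-Cauchy projections, and Milinanni, Farghly and Yang (2026) prove mixing-time bounds for both families. Waagepetersen et al. (2026) find that the best limiting ESJD in the sub-Cauchy family equals that of SRWM. This suggests a barrier that is not specific to either projection.

We prove such a barrier for all proposals that are symmetric about the axis through the origin and the current state. SRWM attains it among reversible one-candidate samplers, and locally-balanced SMTM attains it when $1\ll\log N\ll d^{2/3}$. The exponent $2/3$ cannot be increased, because square-root weights saturate there for every such proposal. We compute the saturation constant for SMTM, which settles the scaling question of Wang and Yang. All results concern the stationary phase, the product targets of Assumption 2.1, and the angular ESJD of Section 2.3.

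Section 2 introduces the samplers and the efficiency criterion. Section 3 states the upper bounds and shows when they are attained. Section 4 treats the large $N$ regime. The proofs are in the appendices.

## 2. Isotropic Multiple-Proposal Samplers

### 2.1 Stereographic MTM

Let $\pi$ be the target density on $\mathbb R^d$, $q$ a proposal density and $\omega>0$ a weight function. From the state $x$, MTM proceeds as follows.

- Draw $Y_1,\dots,Y_N$ independently from $q(x,\cdot)$, and select $Y=Y_j$ with probability proportional to $\omega(x,Y_j)$.
- Draw $X_1^*,\dots,X_{N-1}^*$ independently from $q(Y,\cdot)$, and put $X_N^*=x$.
- Move to $Y$ with probability
$$
1\wedge\frac{\pi(Y)q(Y,x)\,\omega(Y,x)/\sum_i\omega(Y,X_i^*)}{\pi(x)q(x,Y)\,\omega(x,Y)/\sum_i\omega(x,Y_i)}. \tag{2}
$$

By $N=\infty$ we mean the *ideal scheme*, which is Metropolis–Hastings with proposal density proportional to $\omega(x,y)q(x,y)$. All these chains are $\pi$-reversible.

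The stereographic proposal has a radius parameter $R$ and a step size $h$. It maps $x$ to
$$
z=\frac{(2Rx,\ |x|^2-R^2)}{|x|^2+R^2}\in\mathbb S^d ,
$$
draws a standard Gaussian vector $\xi$ in the tangent space at $z$, and maps $\hat z=(z+h\xi)/|z+h\xi|$ back to $\mathbb R^d$. With $\Omega_x=2R/(R^2+|x|^2)$, the target density on the sphere is $\pi_S(x)=\pi(x)\Omega_x^{-d}$. Locally-balanced SMTM (LB-SMTM) uses this proposal and the weight $\omega(x,y)=\sqrt{\pi_S(y)/\pi_S(x)}$. The case $N=1$ is SRWM.

### 2.2 The Class of Competitors

As in Pozza and Zanella (2024), but without requiring reversibility, an *$N$-candidate sampler* is a $\pi$-invariant kernel that draws $Y_1,\dots,Y_N$ given $x$ and then moves to one of $x,Y_1,\dots,Y_N$. The joint law of the candidates and the rule for choosing among them are arbitrary.

The sampler is *isotropic* if the law of each $Y_i$ given $x$ is invariant under all orthogonal maps that fix $x$. This includes spherically symmetric random walks, autoregressive proposals $\mathcal N(rx,s^2I_d)$, stereographic proposals, centered sub-Cauchy proposals with the observer on the polar axis, and radial transformations of any of these. The step size may depend on the state in any way.

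### 2.3 Targets and Efficiency

**Assumption 2.1.** The target is $\pi(x)=\prod_{i=1}^df(x_i)$, where $f=e^g$ is not the standard Gaussian density, $g\in C^3(\mathbb R)$, $g''$ and $g'''$ are bounded, $\mathbb E_f[X^2]=1$ and $\mathbb E_f[X^6]<\infty$.

This assumption is in force throughout. It covers rescaled Student's $t$ marginals with more than six degrees of freedom. Put
$$
I=\mathbb E_f[g'^2],\qquad J=I-1,\qquad K=\mathbb E_f[(g'''+g'g'')^2].
$$
Integration by parts gives
$$
\mathbb E_f[Xg']=-1,\quad \mathbb E_f[g'']=-I,\quad \mathbb E_f[X(g'''+g'g'')]=I,\quad \mathbb E_f[g'(g'''+g'g'')]=-\mathbb E_f[g''^2]. \tag{3}
$$
Hence $J=\mathbb E_f[(g'+X)^2]>0$. By Cauchy–Schwarz, $KI\ge(\mathbb E_f[g''^2])^2\ge I^4$. Thus $K\ge I^3$, with equality exactly when $f$ is Gaussian.

The ordinary ESJD is unsuitable for so large a class of samplers. If $f$ is even, the map $x\mapsto-x$ has ESJD $4d$ but explores nothing. Purely radial moves are similarly misleading. We therefore write $\rho(x,y)$ and $\sigma(x,y)$ for the cosine and sine of the angle between $x$ and $y$, and define the *angular ESJD*
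$$
\mathcal A=d\,\mathbb E\big[\sigma(X,X')^2\big],
$$
where $(X,X')$ is one step of the stationary chain. For SMTM, Theorem 4.2(a) gives the same limit for $\mathcal A$ and for the ordinary ESJD $\mathbb E|X'-X|^2$.

**Remark 2.2.** Upper bounds on $\mathcal A$ are lower bounds on relaxation times. For a reversible chain, the Dirichlet forms of the functions $x_ix_j/|x|^2$ sum to $\mathcal A/d$. Their variances sum to $1-m^4+o(1)$, where $m=\mathbb E_f[X]$. So the spectral gap is at most $(1+o(1))\mathcal A/((1-m^4)d)$.

## 3. Optimality of Stereographic Proposals

Let $\Phi$ be the standard normal distribution function and let $c_1=\max_{t>0}2t^2\Phi(-t/2)\approx1.33$.

**Theorem 3.1.** *For every $\eta>0$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$ and $N\le e^{cd}$:*

*(a) every isotropic $N$-candidate sampler satisfies*
$$
\mathcal A\le\frac{(8+\eta)\log(N+1)}{I-1};
$$

*(b) every reversible isotropic $N$-candidate sampler satisfies*
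$$
\mathcal A\le\frac{(c_1+\eta)N}{I-1}.
$$

*Proof.* See Appendix B.1. ∎

The proof uses the log-density of the target evaluated at the direction of the state. Its mean increment is zero in stationarity, whereas an isotropic candidate typically lowers it by $Jd\sigma^2/2$. Choosing among $N$ candidates can make up only a limited deficit.

Both constants are sharp, and both are attained by the stereographic proposal.

**Theorem 3.2.** *As $d\to\infty$:*

*(a) SRWM with $R=\sqrt d$ satisfies $\sup_h\mathcal A\to c_1/(I-1)$.*

*(b) If $N\to\infty$ and $\log N=o(d^{2/3})$, then LB-SMTM with $R=\sqrt d$ satisfies*
$$
\sup_h\mathcal A\sim\frac{8\log N}{I-1}.
$$

*(c) If $N\to\infty$ and $\log N=o(d)$, then some isotropic MTM algorithm satisfies $\mathcal A\sim8\log N/(I-1)$.*

*Proof.* See Appendix B.2. ∎

In the range of part (b), correlated candidates, other isotropic projections, other weights and non-reversible selection rules cannot improve on LB-SMTM to first order. Part (c) uses weights that are generally not computable. Its role is to show that Theorem 3.1(a) is sharp throughout $1\ll\log N\ll d$.

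A non-isotropic proposal can do better only by using information about the orientation of the target. For an orthogonal matrix $O$, let $\pi_O$ be the law of $OX$ with $X\sim\pi$.

**Corollary 3.3.** *Fix an arbitrary law for $(Y_1,\dots,Y_N)$ given $x$. For each $O$, let $P_O$ be an $N$-candidate sampler for $\pi_O$ that uses these candidates and depends measurably on $O$. For $d$ and $N$ as in Theorem 3.1, the Haar average of $\mathcal A(P_O)$ satisfies the bound in part (a) of that theorem. If every $P_O$ is reversible, it also satisfies the bound in part (b).*

*Proof.* See Appendix B.3. ∎

SRWM and SMTM perform equally well on all the $\pi_O$. They are therefore asymptotically minimax over rotations in the settings of Theorem 3.2(a) and (b), the former among reversible samplers.

## 4. Large $N$ Regime

### 4.1 A Ceiling for Square-Root Weights

The restriction on $N$ in Theorem 3.2(b) is necessary, and no other isotropic proposal removes it.

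**Theorem 4.1.** *Consider MTM with $1\le N\le\infty$, an isotropic proposal, and a weight equal to $\sqrt{\pi(y)}$ times a positive function of $(x,|y|,\langle x,y\rangle)$. There is a constant $C$, depending only on $f$, such that*
$$
\mathbb P\big(\sigma(X,X')^2>t\big)\le\frac C{dt^3}\quad\text{for all }t>0,\qquad\text{and}\qquad\mathcal A\le Cd^{2/3}.
$$

*Proof.* See Appendix C.1. ∎

This applies to LB-SMTM for every $N$, $h$ and $R$, including steps that are not local. By Theorem 3.2(c), the ceiling comes from the weights and not from isotropy.

### 4.2 Limiting Acceptance Rate and Optimal Step Size

Fix $\lambda>0$, take $R=\sqrt{\lambda d}$, and write
$$
h=\sqrt\alpha\,\ell/d,
$$
with $\alpha$ as in (1). For small $h\sqrt d$, the parameter $\ell$ is the typical Euclidean length of a proposed jump. Both $\ell$ and $N\le\infty$ may depend on $d$.

**Theorem 4.2.** *Consider LB-SMTM with $\ell\to\infty$ and $\ell/d^{1/3}\to\ell_0\in[0,\infty]$.*

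*(a) If $\ell_0<\infty$ and $\liminf\ell^{-2}\log N>(I-\alpha)/8$, then the acceptance rate, $\mathcal A/\ell^2$ and $\mathrm{ESJD}/\ell^2$ all converge to*
$$
2\Phi\Big(-\frac{\ell_0^3}8\sqrt{K-\alpha I^2}\Big). \tag{4}
$$

*(b) If $\ell_0<\infty$ and $\limsup\ell^{-2}\log N<(I-\alpha)/8$, then all three converge to $0$.*

*(c) If $\ell_0=\infty$, then for any $N$ the acceptance rate converges to $0$ and $\mathcal A=o(d^{2/3})$.*

*Proof.* See Appendix C.2. ∎

At the conjectured step size $h\asymp d^{-1/3}$, part (c) shows that the acceptance rate vanishes for every $N$. The non-degenerate limit occurs at $h\asymp d^{-2/3}$. The analogy with gradient-based methods behind the conjecture is nevertheless correct: it is the Euclidean proposal variance per coordinate, $\ell^2/d$, that has order $d^{-1/3}$.

Let $c_2=\max_{t>0}2t^2\Phi(-t^3/8)\approx1.56$. At the maximizer, $2\Phi(-t^3/8)\approx0.574$ (Roberts and Rosenthal, 1998). We call $\ell_0^2$ times the limiting acceptance rate the *limiting speed*.

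**Corollary 4.3.** *For LB-SMTM with $R=\sqrt{\lambda d}$:*

*(a) If $N\to\infty$, then $\sup_h\mathcal A\asymp\min\{\log N,\ d^{2/3}\}$.*

*(b) If $d^{-2/3}\log N\to\infty$, then*
$$
\sup_h\mathcal A\sim c_2\,(K-\alpha I^2)^{-1/3}d^{2/3}.
$$
*Asymptotically optimal step sizes have $h\asymp d^{-2/3}$ and limiting acceptance rate approximately $0.574$.*

*(c) For $0<\ell_0<\infty$, the Euclidean ideal scheme with proposal $\mathcal N(x,\ell^2I_d/d)$ and weight $\sqrt{\pi(y)}$ has limiting acceptance rate (4) with $\alpha=0$. The ratio of the maximal limiting speeds of the stereographic and Euclidean ideal schemes is $(1-\alpha I^2/K)^{-1/3}$, and*
$$
1<\Big(1-\frac{\alpha I^2}K\Big)^{-1/3}\le\Big(1-\frac\alpha I\Big)^{-1/3},
$$
*with equality exactly when $f$ is Gaussian.*

*Proof.* See Appendix C.3. ∎

So the advantage (1) persists with infinitely many candidates, but it shrinks to its cube root or less. For $f=\mathcal N(1/2,3/4)$ and $\lambda=1$, a case simulated by Wang and Yang, it falls from $4$ to $4^{1/3}\approx1.59$.

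## 5. Conclusion

For the targets of Assumption 2.1 and the angular ESJD, the stereographic proposal is asymptotically the best isotropic proposal for reversible one-candidate samplers. It remains so for all samplers with $1\ll\log N\ll d^{2/3}$. Beyond that range, square-root weights limit the efficiency to order $d^{2/3}$. We have not determined the optimal constant for fixed $N\ge2$, or the constant for LB-SMTM when $\log N$ is proportional to $d^{2/3}$.

## Appendix A. Preliminaries

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $f$ and, where it appears, on $\lambda$. We use the following standard facts.

- **(F1)** If $U$ is uniform on $\mathbb S^n$ and $T$ is $L$-Lipschitz, then $\mathbb Ee^{t(T(U)-\mathbb ET(U))}\le e^{t^2L^2/(2(n-1))}$ for all real $t$ (Ledoux, 2001, Chapter 2).
- **(F2)** If a log-density has Hessian at most $-1/v$ times the identity, then a 1-Lipschitz function differs from its median by more than $t$ with probability at most $2e^{-t^2/(4v)}$ (Ledoux, 2001, Chapter 2). In one dimension, the $p$th absolute moment about the mode is at most $C_pv^{p/2}$.
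- **(F3)** Let $\xi$ have the standard Gaussian density $\varphi$ and be independent of $X$. The relative entropy of $X\cos\vartheta+\xi\sin\vartheta$ with respect to $\varphi$ is at most $\cos^2\vartheta$ times that of $X$ (Bakry, Gentil and Ledoux, 2014, Chapter 5).

We also use Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6).

If $|\psi(v)|\le C(1+v^2)$, the inequalities of Chebyshev and Rosenthal give
$$
\pi\Big(\Big|\frac1d\sum_i\psi(x_i)-\mathbb E_f\psi\Big|>t\Big)\le C_\psi\min\Big\{\frac1{dt^2},\frac1{d^{3/2}t^3}\Big\}. \tag{A.1}
$$
Let $\mathcal S=\{x:d/2\le|x|^2\le2d\}$. Integrating (A.1) for $\psi(v)=v^2$ shows that every stationary pair satisfies
$$
\mathbb E\big[d+|X|^2+|X'|^2;\ X\notin\mathcal S\text{ or }X'\notin\mathcal S\big]=O(d^{-1/2}). \tag{A.2}
$$
Distances and angles are related by
$$
|x-y|^2=(|x|-|y|)^2+2|x||y|(1-\rho). \tag{A.3}
$$

For MTM, the selected candidate has density
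$$
\chi_x(y)=N\,\mathbb E\Big[\frac{\omega(x,y)}{\omega(x,y)+\sum_{i<N}\omega(x,Y_i)}\Big] \tag{A.4}
$$
with respect to the proposal law. For $N=\infty$, this density is $w(x,y)=\omega(x,y)/\int\omega(x,y')q(x,y')\,dy'$.

Let $F(dx,dy)=\pi(x)q(x,y)w(x,y)\,dx\,dy$, and let $F^\top$ be its image under exchange of the two arguments. The truncation in the next proof is the one used by Chatterjee and Diaconis (2018) for importance sampling.

**Lemma A.1.** *Suppose that $F$ and $F^\top$ are equivalent and mutually contiguous as $d\to\infty$, and put $\Delta=\log(dF^\top/dF)$. Suppose also that $w(X,Y)/N\to0$ in $F$-probability. Then the joint law of the current state and the selected candidate is within $o(1)$ of $F$ in total variation, and the acceptance rate is $\mathbb E_F[1\wedge e^\Delta]+o(1)$.*

*Proof.* We may assume $N<\infty$. Since $F(w\le t)\le t$, we have $N\to\infty$. Choose $\eta_d\to0$ with $F(w>\eta_dN)\to0$.

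Under an auxiliary law $\mathbb M$, draw $(X,Y)\sim F$. Then draw $N-1$ points $Y_i$ from $q(X,\cdot)$ and $N-1$ points $X_i^*$ from $q(Y,\cdot)$, independently. Put
$$
W=\frac{w(X,Y)+\sum_iw(X,Y_i)}N,\qquad W^*=\frac{w(Y,X)+\sum_iw(Y,X_i^*)}N.
$$
Truncate the summands at $\eta_dN$ and bound the conditional variance of the truncated sum. This gives
$$
\mathbb E\Big|\frac1N\sum_{i<N}w(X,Y_i)-1\Big|\le\sqrt{\eta_d}+2F(w>\eta_dN)+\frac1N .
$$
Hence $W\to1$ in probability. By symmetry, $W^*\to1$ when $F$ is replaced by $F^\top$, and so also under $\mathbb M$ by contiguity.

The variables generated by MTM have density $1/W$ with respect to $\mathbb M$, so the total variation distance tends to zero. Finally, (2) equals $1\wedge(e^\Delta W/W^*)$. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 3.1

Let $G=\log(f/\varphi)$. Its second and third derivatives are bounded, and (3) gives
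$$
\mathbb E_f[G'^2]=J,\qquad\mathbb E_f[XG']=0,\qquad\mathbb E_f[G'']=-J.
$$
Put
$$
H(x)=\sum_iG(x_i),\qquad\bar x=\sqrt d\,x/|x|,\qquad T(x,y)=H(\bar y)-H(\bar x).
$$
Then $|T|\le Cd$. Candidates equal to $0$ are almost surely never chosen, and we ignore them. Given $\delta>0$, call $(x,y)$ *short* if $\sigma\le\delta$ and either $\rho>0$ or $f$ is even.

**Lemma B.1.** *For every $\eta\in(0,1)$ there are $\delta,c>0$ and sets $\mathcal T_d$ with $\pi(\mathcal T_d^c)=O(d^{-3/2})$ such that the following holds for large $d$. Let $x\in\mathcal T_d$, and let the direction of $Y$ be uniform among the directions at a fixed angle from $x$. Write $T=T(x,Y)$.*

*(i) If $(x,Y)$ is not short, then $\mathbb P(Y\in\mathcal T_d)\le e^{-cd}$.*

*(ii) If it is short, then $\mathbb Ee^{T/2}\le\exp\{-(1-\eta)Jd\sigma^2/8\}$.*

*(iii) If it is short and $0<d\sigma^2\le M$, then $\mathbb P(T\ge0)\le\Phi\big(-(1-\eta)\sqrt{Jd\sigma^2}/2\big)+o(1)$, uniformly for fixed $M$.*

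*Proof.* We define $\mathcal T_d$ by requiring finitely many averages $d^{-1}\sum_i\psi(\bar x_i)$ to be within fixed tolerances of $\mathbb E_f\psi$. Each $\psi$ will satisfy $|\psi'(v)|\le C(1+|v|)$. On $\mathcal S$, replacing $\bar x$ by $x$ changes such an average by $O(||x|^2/d-1|)$. So (A.1) gives the bound on $\pi(\mathcal T_d^c)$.

Write $\bar Y=\rho\bar x+\sigma\sqrt d\,U$, where $U$ is uniform on the unit sphere of $x^\perp$.

*Short pairs.* Include $G'^2$, $vG'(v)$ and $G''$ among the functions $\psi$, with tolerance $\delta$. If $f$ is even then so is $H$, so we may assume $\rho>0$. We have
$$
\mathbb EU_i=0,\qquad\mathbb EU_i^2=\frac{1-\bar x_i^2/d}{d-1},\qquad\mathbb E|U_i|^3=O(d^{-3/2}).
$$
Taylor expansion about $\rho\bar x$, and then about $\bar x$, gives for large $d$
$$
\begin{aligned}
\mathbb ET&=-(1-\rho)\langle\nabla H(\bar x),\bar x\rangle+\frac{\sigma^2}2\sum_iG''(\bar x_i)+O(d\sigma^3+\sigma^2)\\
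&=-\frac{d\sigma^2}2\big(J+O(\delta)\big).
\end{aligned}\tag{B.1}
$$
Let $b$ be the component of $\nabla H(\bar x)$ orthogonal to $x$, so that $|b|^2=d(J+O(\delta))$. Since $\nabla^2H$ is bounded and $|\bar Y-\bar x|\le2\sigma\sqrt d$, the function $T-\sigma\sqrt d\langle b,U\rangle$ is $O(d\sigma^2)$-Lipschitz in $U$. The squared Lipschitz constant of $T$ is therefore at most $d^2\sigma^2(J+O(\delta))$. By (F1),
$$
\log\mathbb Ee^{T/2}\le d\sigma^2\Big(-\frac J4+\frac J8+O(\delta)\Big).
$$
This proves (ii) for small $\delta$.

By (F1) again, $(T-\mathbb ET)/(\sigma\sqrt d)$ differs from $\langle b,U\rangle$ by a centered variable of variance $O(\sigma^2)$. The law of $\sqrt d\langle b,U\rangle/|b|$ does not depend on $x$ and tends to $\mathcal N(0,1)$. Together with (B.1), this proves (iii).

*Other pairs.* Now $\delta$ is fixed. For $\vartheta\in[0,\pi]$, put $G_\vartheta(v)=\mathbb EG(v\cos\vartheta+\xi\sin\vartheta)$ and $\mu(\vartheta)=\mathbb E_fG_\vartheta$. Let $f_\vartheta$ be the density of $X\cos\vartheta+\xi\sin\vartheta$ with $X\sim f$. By (F3),
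$$
\mu(\vartheta)=\mathrm{KL}(f_\vartheta\|\varphi)-\mathrm{KL}(f_\vartheta\|f)\le\mu(0)\cos^2\vartheta-\mathrm{KL}(f_\vartheta\|f),
$$
where $\mu(0)=\mathrm{KL}(f\|\varphi)>0$. Thus $\mu(\vartheta)<\mu(0)$ for $0<\vartheta<\pi$, and also for $\vartheta=\pi$ unless $f$ is even. By compactness, there is $\gamma>0$ such that $\mu(\vartheta)\le\mu(0)-5\gamma$ at all angles of pairs that are not short.

We can couple $\sqrt d\,U$ with a standard Gaussian vector in $\mathbb R^d$ at $L^2$ distance $O(1)$. At angle $\vartheta$, this gives
$$
\frac1d\mathbb EH(\bar Y)=\frac1d\sum_iG_\vartheta(\bar x_i)+O(d^{-1/2}).
$$
The left side and $\mu$ are Lipschitz in $\vartheta$, uniformly in $x$ and $d$. Include $G_\vartheta$ among the functions $\psi$, with tolerance $\gamma$, for $\vartheta$ in a sufficiently fine finite net containing $0$.

For pairs that are not short, we then have $\mathbb EH(\bar Y)\le d(\mu(0)-2\gamma)$. On the other hand, $Y\in\mathcal T_d$ requires $H(\bar Y)\ge d(\mu(0)-\gamma)$. Since $H(\bar Y)$ is $O(d)$-Lipschitz in $U$, (F1) gives (i). ∎

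*Proof of Theorem 3.1.* By isotropy, the lemma applies to each candidate conditionally on its angle from $X$. Let $N\le e^{cd/2}$, and let $\mathcal E$ be the set of short pairs $(x,y)$ with $x\in\mathcal T_d$. Since $X'\sim\pi$,
$$
\mathbb P\big((X,X')\notin\mathcal E\big)\le2\pi(\mathcal T_d^c)+Ne^{-cd}=O(d^{-3/2}). \tag{B.2}
$$

(a) Put $\Psi=\big(T/2+(1-\eta)Jd\sigma^2/8\big)\mathbf 1_{\mathcal E}$ and $Y_0=X$. By Jensen's inequality and (ii),
$$
\mathbb E\Psi(X,X')\le\log\sum_{i=0}^N\mathbb Ee^{\Psi(X,Y_i)}\le\log(N+1).
$$
Stationarity gives $\mathbb ET(X,X')=0$. By (B.2) and $|T|\le Cd$, the left side equals $(1-\eta)J\mathcal A/8+O(d^{-1/2})$.

(b) The function $T$ is antisymmetric, so reversibility and (B.2) give
$$
\mathcal A\le2\,\mathbb E[d\sigma^2;\ T\ge0]\le2N\sup\big\{d\sigma^2\,\mathbb P(T\ge0)\big\}+O(d^{-1/2}).
$$
The supremum is over $x\in\mathcal T_d$ and the angles of short pairs. By (ii), the terms with $d\sigma^2>M$ are arbitrarily small when $M$ is large. By (iii), the other terms are at most $c_1/(2(1-\eta)^2J)+o(1)$.

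Renaming $\eta$ and $c$ completes the proof. ∎

### B.2 Proof of Theorem 3.2

By Theorem 3.1, only lower bounds are needed.

(a) Take $h=\ell/d$ with $\ell$ fixed. Since $z_{d+1}=o_{\mathbb P}(1)$, the definition of the proposal gives
$$
Y=(1+O_{\mathbb P}(1/d))X+(\ell+o_{\mathbb P}(1))U.
$$
Here $U$ is uniform on the unit sphere of $X^\perp$, conditionally on $X$ and the two coefficients. Hence $d\sigma^2\to\ell^2$ in probability and $|Y|^2-|X|^2=O_{\mathbb P}(1)$.

Up to a constant, $\log\pi_S(x)=H(x)+d\log(d+|x|^2)-|x|^2/2$. The derivative of the last two terms with respect to $|x|^2$ is $o(1)$ when $|x|^2/d\to1$, so their increment is $o_{\mathbb P}(1)$. The expansion used for short pairs above now gives
$$
\log\frac{\pi_S(Y)}{\pi_S(X)}=\ell\langle\nabla H(X),U\rangle-\frac{\ell^2J}2+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N\Big(-\frac{\ell^2J}2,\ell^2J\Big).
$$
By Fatou's lemma, $\liminf\mathcal A\ge2\ell^2\Phi(-\ell\sqrt J/2)$. The maximum over $\ell$ is $c_1/J$.

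(b) Apply Theorem 4.2(a), whose proof does not use the present theorem, with $\alpha=1$ and $\ell^2=8(1-\eta)J^{-1}\log N$. Then $\ell_0=0$, so $\mathcal A\sim\ell^2$. Let $\eta\to0$.

(c) Define $t$ by $td=8(1-\eta)J^{-1}\log N$, so that $t\to0$ and $td\to\infty$. Let $p$ and $q$ be the time-$t$ transition densities of the diffusions with unit noise and drifts $\frac12\nabla\log\pi(x)$ and $-\frac12x$, respectively. Use the isotropic proposal $q$ and the weight $\omega=w=p/q$. The first diffusion is $\pi$-reversible, so $\Delta=0$.

Both drifts are Lipschitz, and their difference is $\frac12\nabla H$. Under the stationary law of the first diffusion, Girsanov's theorem gives the likelihood ratio $\mathcal L$ of the two path laws:
$$
\log\mathcal L=\frac12\int_0^t\langle\nabla H(X_s),dB_s\rangle+\frac18\int_0^t|\nabla H(X_s)|^2\,ds=\frac{Jtd}8\big(1+o_{\mathbb P}(1)\big).
$$
Indeed, the two terms have variances $O(td)$ and $O(t^2d)$. Moreover $\mathbb E[w(X_0,X_t)/\mathcal L]=1$, so $w/N\to0$ in $F$-probability. By Lemma A.1, the acceptance rate tends to one.

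Under $F$, we have $|X-Y|^2/(td)\to1$ in probability, and both norms are $\sqrt d+O_{\mathbb P}(1)$. Thus (A.3) gives $\mathcal A\ge(1-o(1))td$. Let $\eta\to0$ sufficiently slowly. ∎

### B.3 Proof of Corollary 3.3

We use the classical device of averaging over a compact group. From $x$, draw $O$ from Haar measure, take one $P_O$-step from $Ox$, and apply $O^{-1}$. This is an $N$-candidate sampler for $\pi$, and it is reversible if all $P_O$ are. Its angular ESJD is the Haar average of $\mathcal A(P_O)$.

If $B$ is orthogonal and fixes $x$, replacing $O$ by $OB^{-1}$ leaves $Ox$ unchanged and multiplies each candidate by $B$. The sampler is therefore isotropic, and Theorem 3.1 applies. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 4.1

We find two inequalities that a selected candidate satisfies with high probability. They can hold for both a move and its reverse only if the angle is small. We may assume $d\ge4$.

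*Step 1: integration by parts.* Let $L=\log\pi$ and $e_x=x/|x|$. Let $u(x)$ be the component of $\nabla L(x)$ orthogonal to $x$. Denote the selected candidate by $y$, and condition on $x$, $|y|$ and $\langle x,y\rangle$, with $x,y\in\mathcal S$ and $\sigma>0$.

Then $y$ ranges over a sphere of dimension $n=d-2$ and radius $\sigma|y|$. Its outward normal is $\nu=(e_y-\rho e_x)/\sigma$, and its tangent projection $\Pi$ is the projection onto $\{x,y\}^\perp$.

By isotropy, the conditional density of $y$ is proportional to $\chi_x(y)$. On this sphere, (A.4) is a function of $L(y)$. Differentiating it shows that
$$
\beta:=\frac{\partial\log\chi_x}{\partial L}\in[0,\tfrac12].
$$
For $N=\infty$, we have $\beta=\frac12$.

Let $v$ be a $C^1$ tangent field, and let $A$ be a $C^1$ function with $A\ge\operatorname{div}v+\beta\langle v,\nabla L\rangle$. Put $A^-=\max(-A,0)$. The divergence theorem gives
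$$
0=\mathbb E\big[A^-(\operatorname{div}v+\beta\langle v,\nabla L\rangle)+\langle v,\nabla A^-\rangle\big].
$$
Since $A^-A=-(A^-)^2$, it follows that
$$
\mathbb E[(A^-)^2]\le\sup|v|\,\sup|\nabla A|, \tag{C.1}
$$
where the gradient of $A$ is taken along the sphere.

*Step 2: three test fields.* For an ambient field $\psi$,
$$
\operatorname{div}(\Pi\psi)=\operatorname{tr}(\Pi\,D\psi)-\frac{n\langle\psi,\nu\rangle}{\sigma|y|}.
$$
Define
$$
p(x,y)=\frac{n\langle u(y),e_x\rangle}{\sigma^2|y|}.
$$
For $v=\Pi\nabla L(y)$, we have $\langle v,\nabla L\rangle\le|u(y)|^2$ and
$$
\langle\nabla L(y),\nu\rangle=\sigma\langle\nabla L(y),e_y\rangle-\frac\rho\sigma\langle u(y),e_x\rangle .
$$
So we may take
$$
A_0=\sum_ig''(y_i)+2\|g''\|_\infty-\frac{n\langle\nabla L(y),y\rangle}{|y|^2}+\rho\,p(x,y)+\frac{|u(y)|^2}2.
$$
For $v=\pm\Pi u(x)$, we have $|\langle v,\nabla L\rangle|\le|u(x)||u(y)|$. So we may take
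$$
A_{\pm1}=\mp\frac{|x|}{|y|}\,p(y,x)+\frac{|u(x)|^2+|u(y)|^2}4.
$$
On $\mathcal S$, we have $|\nabla L|\le C\sqrt d$ and $\|Du\|\le C$, and $g'''$ is bounded. In all three cases, therefore, $|v|\le C\sqrt d$ and $|\nabla A_j|\le C\sqrt d/\sigma^2$. By (C.1), conditionally,
$$
\mathbb P\Big(\min_jA_j<-dt\Big)\le\frac C{d\sigma^2t^2}. \tag{C.2}
$$

*Step 3: reversal.* Let $1/d\le t\le1/2$. Let $\mathcal T(t)\subset\mathcal S$ be the set where the coordinate averages of $x_i^2$, $x_ig'(x_i)$, $g'(x_i)^2$ and $g''(x_i)$ are within $t$ of their means. By (A.1), its complement has probability at most $C/(dt^2)$. On $\mathcal T(t)$, (3) gives $|u|^2=d(J+O(t))$.

Call $(x,y)$ *good* if $x,y\in\mathcal T(t)$ and $\min_jA_j\ge-dt$. For a good pair, the formulas for $A_0$ and $A_{\pm1}$ give
$$
\rho\,p(x,y)\ge d\Big(\frac J2-Ct\Big),\qquad|p(y,x)|\le d\Big(\frac J2+Ct\Big).
$$
If both $(x,y)$ and $(y,x)$ are good, then $J/2-Ct\le|\rho|(J/2+Ct)$. Hence $\sigma^2\le2(1-|\rho|)\le C_1t$ for some constant $C_1\ge2$.

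The pair $(X,X')$ is exchangeable, and $X'$ is the selected candidate whenever $X'\ne X$. By (C.2),
$$
\mathbb P(\sigma^2>C_1t)\le2\,\mathbb P\big(\sigma^2>C_1t,\ (X,X')\text{ is not good}\big)\le\frac C{dt^2}+\frac C{dt^3}.
$$
This proves the tail bound for thresholds in $[C_1/d,1]$. For other thresholds it is trivial. Integrating the bound gives $\mathcal A\le Cd^{2/3}$ and, for every $M>0$,
$$
\mathbb E\big[d\sigma^2;\ \sigma^2>Md^{-1/3}\big]\le Cd^{2/3}/M^2. \tag{C.3}
$$
∎

### C.2 Proof of Theorem 4.2

Let $\theta$ be the angle between $z$ and $\hat z$ on $\mathbb S^d$, and let $D=|z-\hat z|^2$. If $x$ and $y$ are the corresponding Euclidean points, then
$$
\tan\theta=h|\xi|,\qquad\cos\theta=1-D/2,\qquad D=\Omega_x\Omega_y|x-y|^2. \tag{C.4}
$$
We first prove two lemmas. The first is a crude bound that holds for all $h$ and $N$.

**Lemma C.1.** *For LB-SMTM, $\chi_x(y)\le e^{Cd}$ for $x,y\in\mathcal S$. Moreover, $B=d\sigma(X,X')^2+|X-X'|^2$ satisfies*
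$$
\mathbb E[B;\ B>C\ell^2]=O(d^{-1/2}). \tag{C.5}
$$

*Proof.* On the ball $|y|^2\le(2+\lambda)d$, the function $\log\pi_S$ oscillates by at most $Cd$. A candidate from $x\in\mathcal S$ lies in this ball with probability at least $1/2$, since $\xi_{d+1}\le0$ implies $|y|\le\max(|x|,R)$. So (A.4) is at most
$$
e^{Cd}N\,\mathbb E\big[(1+\mathrm{Bin}(N-1,\tfrac12))^{-1}\big]\le2e^{Cd}.
$$
The same bound holds for $N=\infty$.

For $x,y\in\mathcal S$, (C.4) gives $d\sigma^2\le2|x-y|^2\le C\ell^2|\xi|^2/d$. For a large enough constant $M$, we have $e^{Cd}\,\mathbb P(|\xi|^2>Md)\le e^{-d}$. Together with (A.2), this proves (C.5). ∎

The second lemma describes a one-dimensional kernel whose product will approximate the ideal proposal. Fix $\kappa\ge0$, let $s\to0$, and put $r=1-\kappa s^4$. For real $x,y$, define
$$
k_s(x,y)=\sqrt{\frac{f(y)}{f(x)}}\,\frac1{\sqrt{2\pi s^2}}\exp\Big(-\frac{x^2+y^2-2rxy}{2s^2}\Big),\qquad\zeta(x)=\int k_s(x,y)\,dy .
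$$
Put $V=g''/2+g'^2/4$ and $\Lambda(x)=V(x)/2-\kappa x^2$. By (3),
$$
\mathbb E_fV=-\frac I4,\qquad\mathbb E_f\Lambda=-\frac I8-\kappa,\qquad\mathbb E_f[\Lambda'^2]=\frac K{16}-\kappa I+4\kappa^2. \tag{C.6}
$$

**Lemma C.2.** *Let $X\sim f$, let $Y$ have conditional density $k_s(X,\cdot)/\zeta(X)$, and put $\delta=\log\zeta(X)-\log\zeta(Y)$. Let $\xi\sim\mathcal N(0,1)$ be independent of $X$.*

*(i) Given $X=x$, the variable $(Y-x)/s$ converges to $\xi$ in law and in all moments. Its $p$th absolute moment is at most $C_p(1+|x|)^p$.*

*(ii) $s^{-2}\log\zeta\to\Lambda$ in $L^1(f)$, $\mathbb E|\delta|^3=O(s^9)$, and*
$$
\big(X,(Y-X)/s,\delta/s^3\big)\Rightarrow\big(X,\xi,-\Lambda'(X)\xi\big).
$$

*(iii) $\mathbb E\delta=-\frac12s^6\,\mathbb E_f[\Lambda'^2]+o(s^6)$. If $|\psi'(x)|\le C(1+|x|)$, then $\psi(Y)-\psi(X)$ has mean $O(s^4)$ and variance $O(s^2)$.*

*(iv) $\mathbb E(Y-X)^2=s^2-Is^4/4+O(s^6)$.*

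*Proof.* Write $\mathbb E_x$ for expectation given $X=x$. The conditional density is proportional to $\exp\{g(y)/2-(y-rx)^2/(2s^2)\}$. For small $s$, its logarithm has second derivative at most $-1/(2s^2)$, and its mode is within $Cs^2(1+|x|)$ of $x$. Now (F2) and dominated convergence give (i), locally uniformly in $x$.

Integration by parts gives the exact identities
$$
\mathbb E_xY=rx+\frac{s^2}2\mathbb E_xg'(Y),\qquad\mathbb E_x(Y-rx)^2=s^2+s^4\,\mathbb E_xV(Y). \tag{C.7}
$$
Consequently,
$$
(\log\zeta)'(x)=-\frac{(1-r^2)x}{s^2}+\frac{r\,\mathbb E_xg'(Y)-g'(x)}2.
$$
Expand $g'$ about $\mathbb E_xY$, using $\operatorname{Var}_xY\le Cs^2$ and (C.7). This shows that $|(\log\zeta)'(x)|\le Cs^2(1+|x|)$. It also shows that, locally uniformly,
$$
s^{-2}(\log\zeta)'(x)\to\frac{g'''(x)+g'(x)g''(x)}4-2\kappa x=\Lambda'(x).
$$
In addition, $\log\zeta(0)=s^2V(0)/2+o(s^2)$ and $|\delta|\le Cs^2|Y-X|(1+|X|+|Y|)$. Part (ii) follows from these estimates, part (i) and $\mathbb E_f[X^6]<\infty$.

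For (iii), we use the reversal symmetry of log acceptance ratios, as in Vogrinc and Kendall (2021). The function $f(x)k_s(x,y)$ is symmetric, so the law of $(Y,X)$ has density $e^\delta$ with respect to that of $(X,Y)$. Every integrable antisymmetric function $S(X,Y)$ therefore satisfies
$$
\mathbb ES=\mathbb E[S(1-e^\delta);\ \delta<0].
$$
Taking $S=\delta$ gives $\mathbb E\delta=-\mathbb E[\delta^2;\delta<0]+O(s^9)$. The first claim follows because the limit in (ii) is symmetric. Taking $S=\psi(Y)-\psi(X)$, we have $\mathbb ES^2=O(s^2)$ by (i), and so $|\mathbb ES|\le\mathbb E|S\delta|=O(s^4)$.

Finally, (iv) follows from (C.6), (C.7) and (iii) with $\psi=V$. ∎

*Proof of parts (a) and (b).* Put
$$
\varepsilon=\frac{\ell^2}d,\qquad s^2=\varepsilon\Big(1-\frac{\alpha\varepsilon}2\Big),\qquad\kappa=\frac I{4(1+\lambda)},\qquad v_0=-\Big(\frac\alpha2+\frac I4\Big)\varepsilon.
$$
Then $d\varepsilon\to\infty$, $ds^6\to\ell_0^6$ and $\sqrt d\,\varepsilon^2\to0$. By (C.6), $\mathbb E_f[\Lambda'^2]=(K-\alpha I^2)/16$. Let $\tau^2=\ell_0^6(K-\alpha I^2)/16$.

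For $x,y\in\mathbb R^d$, define
$$
a=\frac{|x|^2-d}{(1+\lambda)d},\qquad b=\frac{|y|^2-d}{(1+\lambda)d},\qquad v=\frac{|x-y|^2}{d\varepsilon}-1,\qquad\varrho=\frac{1+v}{(1+a)(1+b)}.
$$
Their rescaled versions are $(\hat a,\hat b,\hat v)=\sqrt d\,(a,b,v-v_0)$. By (C.4), $D=\alpha\varepsilon\varrho$.

*Step 1: the product law.* Let $k_0(x,y)=\prod_ik_s(x_i,y_i)$ and $Z_0(x)=\prod_i\zeta(x_i)$. Let $F_0$ have density $\pi(x)k_0(x,y)/Z_0(x)$, and put
$$
\Delta_0=\log Z_0(X)-\log Z_0(Y)=\log\frac{dF_0^\top}{dF_0}.
$$
Under $F_0$, Lemma C.2(iii) gives $\hat b-\hat a\to0$ in probability. Part (iv) gives $\mathbb E\hat v=O(\sqrt d\,\varepsilon^2)\to0$.

The variables $X^2$, $\xi^2$ and $\Lambda'(X)\xi$ are uncorrelated. Lyapunov's theorem therefore shows that $(\hat a,\hat v,\Delta_0)$ converges to three independent Gaussian variables, with
$$
\hat v\Rightarrow\mathcal N(0,2),\qquad\Delta_0\Rightarrow\mathcal N(-\tau^2/2,\tau^2). \tag{C.8}
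$$
In particular, $F_0$ and $F_0^\top$ are mutually contiguous.

The limit for $\hat v$ also holds conditionally on $X$, in probability. Indeed, by Lemma C.2(i), the conditional mean of $(Y_i-X_i)^2/s^2$ tends to $1$ in $L^2(f)$. Its conditional variance tends to $2$ in $L^1(f)$, and its third moment is bounded.

We can thus choose sets $\mathcal H_d$ with $\pi(\mathcal H_d)\to1$ and the following property. Along every sequence $x\in\mathcal H_d$, the conditional law of $(\hat v,\hat b-\hat a)$ tends to that of $(\sqrt2\,\xi,0)$.

*Step 2: the ratio of the two kernels.* Let $k(x,y)=\omega(x,y)q(x,y)$ for LB-SMTM, and let $Z(x)=\int k(x,y)\,dy$.

For $\theta<\pi/2$, the spherical proposal has density $(2\pi h^2)^{-d/2}(\cos\theta)^{-d-1}e^{-\tan^2\theta/(2h^2)}$ with respect to surface measure. That measure is $\Omega_y^d\,dy$. Hence, for $D<2$,
$$
k(x,y)=\sqrt{\frac{\pi(y)}{\pi(x)}}\Big(\frac{\Omega_x\Omega_y}{2\pi h^2}\Big)^{d/2}\Big(1-\frac D2\Big)^{-d-1}\exp\Big(-\frac{(1-D/2)^{-2}-1}{2h^2}\Big).
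$$
Since $\pi(x)k(x,y)$ is symmetric, $\Delta=\log Z(X)-\log Z(Y)$.

The target cancels in the ratio $k/k_0$, which has the form $e^{d\Gamma(a,b,v)}$. We have
$$
\frac{\Omega_x\Omega_y}{h^2}=\frac1{\varepsilon(1+a)(1+b)},\qquad dh^2=\alpha\varepsilon,\qquad(1-D/2)^{-2}-1=D+\frac34D^2+O(D^3).
$$
Using also $1/d\le\varepsilon$, we obtain
$$
\begin{aligned}
\Gamma={}&\frac{1+v-\varrho}2-\frac12\log\big((1+a)(1+b)\big)\\
&+\varepsilon\Big[\alpha\Big(\frac v4+\frac\varrho2-\frac{3\varrho^2}8\Big)+\kappa+\frac{I(a+b)}8\Big]+O(\varepsilon^2).
\end{aligned}
$$
The remainder is $O(\varepsilon^2)$ in $C^2$ norm on a fixed neighborhood of the origin.

At $(0,0,v_0)$, the value of $\Gamma$ is $\Gamma_0=\varepsilon(\alpha/8+\kappa)+O(\varepsilon^2)$. Our choice of $s$ and $\kappa$ makes the gradient there negligible:
$$
\partial_v\Gamma=\varepsilon\alpha\Big(\frac14+\frac12-\frac34\Big)+O(\varepsilon^2)=O(\varepsilon^2),
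$$
$$
\partial_a\Gamma=\partial_b\Gamma=\frac{v_0}2+\varepsilon\Big(\frac\alpha4+\frac I8\Big)+O(\varepsilon^2)=O(\varepsilon^2).
$$
Taylor's theorem then gives, uniformly for $|a|+|b|+|v|=O(\varepsilon^{1/4})$,
$$
d(\Gamma-\Gamma_0)=\frac{\hat v(\hat a+\hat b)}2-\frac{(\hat a+\hat b)^2}4+o(1)\big(1+\hat a^2+\hat b^2+\hat v^2\big). \tag{C.9}
$$

*Step 3: the normalizing constant.* Let $\mathcal B=\{|\varrho-1|\le\varepsilon^{1/4}\}$. Fix $M$, take a sequence $x\in\mathcal H_d$ with $|\hat a|\le M$, and work under $F_0$ given $X=x$. By Step 1, $\mathcal B$ has probability tending to one.

On $\mathcal B$, the spherical distance is $O(\sqrt\varepsilon)$, and $z$ is bounded away from the north pole. So $|x-y|=O(\sqrt{d\varepsilon})$, and (C.9) applies. Thus
$$
e^{d(\Gamma-\Gamma_0)}\mathbf 1_{\mathcal B}=e^{\hat a\hat v-\hat a^2}+o_{\mathbb P}(1). \tag{C.10}
$$

We claim that the left side is bounded in $L^2$. On $\mathcal B$,
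$$
|\hat v|\asymp s^{-1}\Big||Y-x|-\sqrt{d\varepsilon(1+v_0)}\Big|,\qquad|\hat b-\hat a|\asymp\big||Y|-|x|\big|.
$$
By Step 1, the first right-hand side is tight and the second tends to zero in probability. By (F2), they are sub-Gaussian about their medians, with variance parameters $O(1)$ and $O(s^2)$. It follows that $\mathbb E[e^{\eta\hat v^2};\mathcal B]$ is bounded for some $\eta>0$. Likewise, $\mathbb E[e^{C(\hat b-\hat a)^2};\mathcal B]$ is eventually bounded for every $C$. By (C.9), on $\mathcal B$ and for large $d$,
$$
d(\Gamma-\Gamma_0)\le\frac{\eta\hat v^2}4+C_{M,\eta}\big(1+(\hat b-\hat a)^2\big).
$$
The claim now follows from Cauchy–Schwarz.

Since $\mathbb Ee^{\hat a\sqrt2\xi-\hat a^2}=1$ for each fixed $\hat a$, the conditional mean of the left side of (C.10) tends to one.

It remains to treat $\mathcal B^c$, which depends only on $D$. By (C.4) and chi-squared concentration, its proposal probability is at most $2e^{-cd\sqrt\varepsilon}$. Use the symmetry of the spherical proposal and the inequality $\sqrt{\pi_S(x)\pi_S(y)}\le(\pi_S(x)+\pi_S(y))/2$ to obtain
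$$
\mathbb E_\pi\int_{\mathcal B^c}k(X,y)\,dy\le2e^{-cd\sqrt\varepsilon}.
$$
On the other hand, Lemma C.2(ii) and (C.6) give
$$
\log Z_0(X)+d\Gamma_0=-d\varepsilon\Big(\frac{I-\alpha}8+o_{\mathbb P}(1)\Big).
$$
Since $\varepsilon=o(\sqrt\varepsilon)$, Markov's inequality shows that $\mathcal B^c$ contributes a negligible fraction of $Z(X)$. Letting $M\to\infty$, we conclude that, for $X\sim\pi$,
$$
Z(X)=Z_0(X)e^{d\Gamma_0}\big(1+o_{\mathbb P}(1)\big),\qquad\log Z(X)=-\ell^2\Big(\frac{I-\alpha}8+o_{\mathbb P}(1)\Big). \tag{C.11}
$$

*Step 4: the ideal scheme.* Under $F_0^\top$ we have $Y\sim\pi$. By contiguity, (C.11) also holds at $Y$ under $F_0$. Hence, under $F_0$,
$$
\Delta=\Delta_0+o_{\mathbb P}(1),\qquad\frac{dF}{dF_0}=e^{\hat a\hat v-\hat a^2}+o_{\mathbb P}(1).
$$
The limiting likelihood ratio has mean one and is independent of the limit of $\Delta_0$. By Le Cam's lemmas, $F$ is contiguous to $F_0$, and $\Delta\Rightarrow\mathcal N(-\tau^2/2,\tau^2)$ under $F$. So $F$ and $F^\top$ are mutually contiguous, and
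$$
\mathbb E_F[1\wedge e^\Delta]\to2\Phi(-\tau/2),
$$
which is (4).

*Step 5: finitely many candidates.* By Lemma C.2(iii), under $F_0$ and hence under $F$,
$$
\log\frac{\pi_S(Y)}{\pi_S(X)}=\sum_i\big(g(Y_i)-g(X_i)\big)+d\log\frac{1+b}{1+a}=O_{\mathbb P}(ds^4+s\sqrt d)=o_{\mathbb P}(\ell^2).
$$
Since $w(X,Y)=\omega(X,Y)/Z(X)$, (C.11) gives $\ell^{-2}\log w\to(I-\alpha)/8$ in $F$-probability. Under the hypothesis of (a), Lemma A.1 therefore applies and yields the acceptance rate (4).

By Step 1, contiguity and (A.3), both $|X-Y|^2/\ell^2$ and $d\sigma^2/\ell^2$ tend to one in $F$-probability. The uniform integrability (C.5) completes the proof of (a).

For (b), a candidate from $x$ satisfies $\pi_S(Y_i)\ge\pi_S(x)$ with probability at most $Z(x)$, by Markov's inequality. By reversibility and (C.11),
$$
\mathbb P(X'\ne X)\le2\,\mathbb P\big(X'\ne X,\ \pi_S(X')\ge\pi_S(X)\big)\le2\,\mathbb E[1\wedge NZ(X)]\to0.
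$$
The other two limits follow from (C.5).

*Proof of part (c).* By Theorem 4.1 and (C.3), it suffices to show that, for each fixed $M$,
$$
\mathbb P\big(X'\ne X,\ \sigma^2\le Md^{-1/3}\big)\to0.
$$
With probability tending to one, $|X|$ and $|X'|$ are within $d^{1/3}$ of $\sqrt d$. On the displayed event, $X'$ is then within $O(d^{1/3})$ of $X$ or $-X$. Its image on $\mathbb S^d$ lies in one of two caps of radius $O(d^{-1/6})$ determined by $X$.

Put $\bar h=\min(1,h\sqrt d)$ and $t=(\bar hd^{-1/6})^{1/2}$. Since $\ell_0=\infty$, we have $t/\bar h=d^{-1/6}/t\to0$. For a single candidate,
$$
\mathbb P(\sin\theta\le t)\le\mathbb P(h|\xi|\le2t)\le(Ct/\bar h)^d.
$$
Given $\theta$, the candidate is uniform on a $(d-1)$-sphere of radius $\sin\theta$. If $\sin\theta>t$, it falls in the two caps with probability at most $(C_Md^{-1/6}/t)^{d-1}$.

Both bounds decay faster than any exponential in $d$. By Lemma C.1, selection increases these probabilities by a factor of at most $e^{Cd}$. This proves (c). ∎

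### C.3 Proof of Corollary 4.3

(a) The upper bound follows from Theorem 3.1(a) when $\log N\le d^{2/3}$, and from Theorem 4.1 otherwise. For the lower bound, apply Theorem 4.2(a) along subsequences with $\ell^2=\min\{\log N,d^{2/3}\}/I$.

(b) Given any sequence of step sizes, pass to a subsequence on which $\ell/d^{1/3}\to\ell_0\in[0,\infty]$. If $\ell_0=0$, then $\mathcal A=o(d^{2/3})$ by (C.5). If $\ell_0=\infty$, the same holds by Theorem 4.2(c). Otherwise, Theorem 4.2(a) gives
$$
d^{-2/3}\mathcal A\to2\ell_0^2\,\Phi\Big(-\frac{\ell_0^3}8\sqrt{K-\alpha I^2}\Big).
$$
Substitute $t=\ell_0(K-\alpha I^2)^{1/6}$ and maximize over $t$.

(c) For the Euclidean ideal scheme, $F$ is exactly the product law $F_0$ with $\kappa=0$ and $s^2=\ell^2/d$. Lemma C.2, (C.6) and Lyapunov's theorem give $\Delta\Rightarrow\mathcal N(-\tau^2/2,\tau^2)$ with $\tau^2=\ell_0^6K/16$. The maximal limiting speed is therefore $c_2K^{-1/3}$. The inequality and its equality case follow from $K\ge I^3$. ∎
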